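# A CONVERSE OF THE RIPPLE THEOREM IN MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Solutions of linear constraints that are selected by minimizing a separable convex function obey the Ripple Theorem. We determine when the converse holds. Fix a connected matrix \(A\) of rank at least two with no proportional columns, and consider rules that pick a solution of \(Ax=b\) for every \(b\). Suppose that no change in the solution contains a conformal elementary vector, and that the values of the variables in any basis determine \(b\). If \(A\) is unimodular, all such rules minimize a separable convex function if and only if \(A\) is 3-connected and has rank at least three. No smoothness is assumed. For arbitrary real \(A\), we consider the rules for which \(b\) is also a locally Lipschitz function of the variables in each basis. The answer then has exactly one more condition: the signs of the elementary vectors must determine \(A\) up to row operations and positive column scaling. We apply the results to tie-breaking in parametric problems, to multicommodity transportation, and to nonlinear constraints.

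*Key words:* Monotropic programming, qualitative sensitivity analysis, ripples, optimal selections, elementary vectors, integrability.

**1. Introduction.** Qualitative sensitivity analysis predicts how an optimal solution reacts to a change of data from the structure of the constraints. Granot and Veinott (1985) developed it for network flows. Gautier, Granot, and Zheng (1998) extended it to monotropic problems, in which a separable convex cost is minimized under linear constraints. When the optimum is not unique, the predictions hold only for suitably chosen solutions. Granot and Veinott asked how to find these, and Gautier, Granot, and Zheng answered with *minimal optimal selections*, which break ties by a fixed separable, strictly convex function. This paper asks whether there is any other way to obtain the predicted behavior.

The question reaches beyond tie-breaking. A solution may come from a heuristic, an equilibrium or observation, and one would like to know whether obeying the qualitative laws of monotropic programming makes it the solution of a monotropic problem. There is reason to expect a negative answer. The Ripple Theorem restricts only signs, and compares only two solutions at a time, whereas optimization imposes equalities such as reciprocity relations. In consumer theory, pairwise conditions fail to imply optimization as soon as there are three goods (Gale 1960).

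We prove three main results, stated in §3 and established in §4. The first is that on a 3-connected unimodular system of rank at least three, and in particular on a 3-connected network, every nondegenerate rule with the Ripple Property minimizes an essentially unique separable convex function. The second identifies, under a local Lipschitz condition on the rules, exactly which connected real matrices without proportional columns have this property. The third is a first-order test for minimality on which the second rests.

In §5 we show that, on these matrices, consistent and well-behaved tie-breaking with unrestricted, nondegenerate responses is a minimal optimal selection. We also show that the second result covers multicommodity transportation problems that are not unimodular.

The closest earlier results characterize rules defined on a whole family of systems. Csiszár (1991) obtains a separable objective for regular, local rules defined on all systems of linear equations at once. Young (1987) obtains one for symmetric, continuous and consistent division of an amount among a variable population. Moulin and Sethuraman (2013) study consistent extensions of division rules to bipartite networks. Here the matrix is fixed, no symmetry is assumed, and the answer depends on the matrix. Our starting case, the network on four nodes, reduces to the classical equation of generalized associativity (Aczél 1966, Gorman 1968, Maksa 2005). Matúš (1999) uses a discrete form of this link between \(K_4\) and groups. Lienkaemper (2023) uses signs of differences as a necessary test for linearity up to monotone changes of scale. Integrability questions related to our first-order test arise for smooth Veronese webs (Panasyuk 2002).

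**2. Notation and preliminaries.** Let \(A\) be a real \(m\times n\) matrix of rank \(m\), with columns indexed by \(J\), null space \(N(A)\) and row space \(L(A)\). The set \(E(A)\) of *elementary vectors* consists of the nonzero \(e\in N(A)\) whose support \(\sigma(e)\) is minimal. These supports are the *circuits*. The projection of \(L(A)\) on a circuit \(\sigma(e)\) is the hyperplane orthogonal to \(e\). We say that \(e\) *conforms* to \(z\) if \(e_jz_j>0\) for all \(j\in\sigma(e)\). Every \(z\in N(A)\) is a sum of elementary vectors conforming to it (Rockafellar 1984).

Independence, bases and the rank function \(\operatorname{rk}\) refer to sets of columns. The matrix is:

- *connected* if any two variables lie in a common circuit;
- *reduced* if it is connected, \(m\ge2\), and no two columns are proportional, so that every circuit has at least three elements;
- *3-connected* if it is reduced and no partition \((X,Y)\) of \(J\) with \(|X|,|Y|\ge2\) has \(\operatorname{rk}X+\operatorname{rk}Y\le m+1\);
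- *uniform* if any \(m\) columns form a basis;
- *sign-determined* if every matrix \(A'\) whose elementary vectors have the same sign patterns as those of \(A\) satisfies \(L(A')=DL(A)\) for a positive diagonal matrix \(D\).

A matrix is *unimodular* if it is integral and all its bases have determinant \(\pm1\). Its matroid is then binary, so any real matrix with the same circuits arises from it by row operations and column scaling (Brylawski and Lucas 1976). If the sign patterns also agree, the scaling factors have one sign on each circuit. Hence connected unimodular matrices are sign-determined.

*Fixing a variable.* The matrix \(A\backslash k\) is obtained by deleting column \(k\). The matrix \(A/k\) is obtained by pivoting on that column and deleting it together with the pivot row. Thus
\[
L(A/k)=\{y_{J-k}:y\in L(A),\ y_k=0\},
\]
and each elementary vector of \(A/k\) is the restriction of one of \(A\). If \(A\) is 3-connected, both matrices are connected. To *simplify* a matrix is to keep one column from each class of proportional columns. Up to row operations, these constructions preserve unimodularity. See Oxley (2011) for background.

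*Rules.* A *rule* is a map \(x:\mathbb R^m\to\mathbb R^n\) with \(Ax(b)=b\). It is *minimal* if there are convex functions \(v_j:\mathbb R\to\mathbb R\cup\{\infty\}\) such that, for every \(b\), the point \(x(b)\) is the unique solution of
\[
\min\Big\{v(x)=\sum_j v_j(x_j):Ax=b\Big\}. \tag{1}
\]

A rule has the *Ripple Property* if no elementary vector conforms to a difference \(x(b')-x(b)\). Equivalently, in every conformal decomposition of the change in the system \([A\ \ {-I}]\), each term involves the right-hand side. The Ripple Theorem is usually stated for one decomposition, and §5.1 starts from that weaker form.

Minimal rules have the Ripple Property. Indeed, if \(e\) conforms to \(x'-x\), convexity gives \(v(x+\epsilon e)+v(x'-\epsilon e)\le v(x)+v(x')\) for small \(\epsilon>0\), which contradicts uniqueness.

A rule is *nondegenerate* if \(b\mapsto x_B(b)\) is one-to-one for every basis \(B\). It is *regular* if, in addition, the inverses of these maps are locally Lipschitz. Weighted least squares is an example of a regular rule.

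*Note on network flows.* For a simple network with at least four nodes, 3-connectivity has its usual meaning. The Ripple Property says that a change of demands never pushes additional flow all the way around a cycle. Nondegeneracy says that the flows on any spanning tree reveal the demands.

**3. Converse theorems.** The first theorem assumes neither continuity nor differentiability of the rule.

**Theorem 1 (Converse for Unimodular Systems).** *For a reduced unimodular matrix \(A\), the following are equivalent.*

(a) *Every nondegenerate rule with the Ripple Property is minimal.*

(b) *\(A\) is 3-connected and \(m\ge3\).*

**Theorem 2 (Converse for Real Systems).** *For a reduced real matrix \(A\), the following are equivalent.*

(a) *Every regular rule with the Ripple Property is minimal.*

(b) *\(A\) is 3-connected and sign-determined, and \(m\ge3\).*

The main step toward Theorem 2 applies whether or not \(A\) is sign-determined.

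**Theorem 3 (First-Order Test).** *Let \(A\) be 3-connected and not uniform, and let \(x\) be a regular rule with the Ripple Property. Suppose that for almost every \(b\) the Jacobian of \(x\) equals \(D^{-1}A^T(AD^{-1}A^T)^{-1}\) for some positive diagonal \(D\), which may depend on \(b\) in any way. Then \(x\) is minimal.*

**Remark 1 (Uniqueness of the cost).** Let \(x\) be a nondegenerate minimal rule for a reduced matrix. Lemmas 6 and 7 show that each \(v_j\) is differentiable and strictly convex on the open interval of values taken by \(x_j\). On the product of these intervals, \(v\) is unique up to a positive factor and the addition of an affine function of \(Ax\).

**Remark 2 (Need for nondegeneracy).** Without nondegeneracy the converse fails for every reduced matrix. Take a circuit \(C\), an element \(l\in C\) and a basis \(B\supseteq C-l\), and hold all variables outside \(B+l\) at zero. Then \(b\) determines \(x_{B\setminus C}\) and \(A_Cx_C\). On \(C\), use the nonminimal rule of Example 1 in §4.5. The resulting rule has the Ripple Property, since \(C\) is the only circuit in \(B+l\). It is not minimal, since its restriction to \(C\) is not.

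**4. Proofs of the converse theorems.** We study the range of a rule and show that an increasing change of scale in each variable carries it into \(L(A)\). These changes of scale will be the derivatives of the costs in (1).

**4.1. Surfaces.** In this subsection \(A\) is any matrix of full row rank without zero columns. An *open box* is a product of open intervals. An *\(A\)-surface* is a nonempty, relatively closed subset \(S\) of an open box in \(\mathbb R^n\) with two properties:

(S1) For \(x,x'\in S\) and \(e\in E(A)\), the numbers \(e_j(x'_j-x_j)\) are all zero or include both signs.

(S2) For each basis \(B\), the *chart* \(x\mapsto x_B\) is a homeomorphism of \(S\) onto an open subset of \(\mathbb R^B\).

The surface is *regular* if its charts are locally bi-Lipschitz. By (S2), the variables of an independent set can be varied freely near any point of \(S\). By (S1), each variable of a circuit is a function of the others, strictly monotone in each of them.

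**Lemma 4.** (a) *The ranges of nondegenerate rules with the Ripple Property are exactly the \(A\)-surfaces that are closed in \(\mathbb R^n\). Regular rules correspond to regular surfaces.*

(b) *Every \(A\)-surface \(S\) is homeomorphic to \(\mathbb R^m\). Its nonempty intersections with open boxes are \(A\)-surfaces. If \(A\) is reduced, each nonempty slice \(S_t=\{x_{J-k}:x\in S,\ x_k=t\}\) is an \((A/k)\)-surface.*

**Proof.** Suppose no elementary vector conforms to \(z\). Write \((z,Az)\) as a conformal sum of elementary vectors \((g,d)\) of \([A\ \ {-I}]\). No \(d\) vanishes, and there are finitely many such vectors up to scaling. Hence
\[
\|z\|_1\le M\|Az\|_1 \tag{2}
\]
for a constant \(M\) that depends only on \(A\).

A rule with the Ripple Property is therefore bi-Lipschitz, and its range \(S\) is closed. If the rule is nondegenerate, invariance of domain gives (S2). Suppose (S1) fails, say \(e_j(x'_j-x_j)\ge0\) for all \(j\), with strict inequality at \(l\). As \(\sigma(e)-l\) is independent, there is \(x''\in S\) near \(x'\) with \(x''_j=x'_j+\epsilon e_j\) on that set. Then \(e\) conforms to \(x''-x\), a contradiction.

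Conversely, on a closed \(A\)-surface the map \(x\mapsto Ax\) is bi-Lipschitz by (2). Its image is closed, and is open by invariance of domain, so it equals \(\mathbb R^m\). The inverse map is the required rule. This proves (a).

Increasing homeomorphisms of the individual coordinates carry any open box onto \(\mathbb R^n\) and preserve (S1) and (S2). So the first claim of (b) follows from (a). The other claims follow from the definitions, since \(B\) is a basis of \(A/k\) exactly when \(B+k\) is a basis of \(A\). □

The values of \(x_j\) on \(S\) form an open interval \(I_j\). A *scale* for \(S\) is a family of continuous, strictly increasing functions \(\phi_j:I_j\to\mathbb R\) such that
\[
\phi(x):=(\phi_j(x_j))_{j\in J}\in L(A)\quad\text{for all }x\in S.
\]
By (S2), \(\phi(S)\) is then open in \(L(A)\). We call \(S\) *flat* if it has a scale.

*Proportional columns.* If \(A_i=\alpha A_j\), then on \(S\) the variable \(x_i\) is a monotone homeomorphic function of \(x_j\), increasing exactly when \(\alpha>0\). This function is locally bi-Lipschitz if \(S\) is regular. Dropping \(x_i\) gives a surface, relatively closed in the product of the remaining intervals \(I_l\). A scale for it extends to \(S\) by \(\phi_i(x_i)=\alpha\phi_j(x_j)\). We may therefore simplify \(A/k\) when proving that slices are flat.

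**4.2. Scales and costs.** We begin with a standard form of Pexider's equation.

**Lemma 5.** *Let \(|C|\ge3\), let \(e,e'\in\mathbb R^C\) have no zero entry, and let \(e\cdot y^0=0\). Suppose continuous functions \(\Psi_j\) satisfy \(\sum_j e'_j\Psi_j(y_j)=0\) for all \(y\) near \(y^0\) with \(e\cdot y=0\). Then each \(\Psi_j\) is affine near \(y^0_j\), with slope \(ae_j/e'_j\) for a common \(a\).*

**Proof.** Put \(f_j(s)=e'_j[\Psi_j(y_j^0+s/e_j)-\Psi_j(y_j^0)]\). For distinct \(i,j,l\) and small \(s,s'\) we have \(f_i(s)+f_j(s')=-f_l(-s-s')\). Setting \(s\) or \(s'\) to zero shows that the \(f_j\) coincide and are additive near zero. Being continuous, they are linear there. □

**Lemma 6.** *Let \(A\) be reduced and let \(S\) be an \(A\)-surface.*

(a) *Any two scales are related by \(\tilde\phi=a\phi+y\), with \(a>0\) and \(y\in L(A)\).*

(b) *If each point of \(S\) lies in an open box \(Q\) with \(S\cap Q\) flat, then \(S\) is flat.*

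**Proof.** Apply Lemma 5 to \(\Psi_j=\tilde\phi_j\circ\phi_j^{-1}\), on every circuit and at every point of \(\phi(S)\). Each \(\Psi_j\) is locally affine, hence affine. The slopes agree because \(A\) is connected. This gives (a).

For (b), apply (a) to the surfaces \(S\cap Q\cap Q'\). On each overlap, the two local scales differ by a unique transformation of the form in (a). Since \(S\) is simply connected, continuation along paths gives a map \(\Phi:S\to L(A)\) that is a scale on each \(S\cap Q\). Its coordinate \(\Phi_j\) is locally constant on each slice \(x_j=t\), and slices are connected by Lemma 4. Thus \(\Phi_j=\phi_j(x_j)\), and \(\phi\) is a scale. □

**Lemma 7.** *Let \(A\) be reduced. A nondegenerate rule with the Ripple Property is minimal if and only if its range \(S\) is flat. For every \(v\) that produces the rule, the derivatives \(v'_j\) exist on \(I_j\) and form a scale.*

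**Proof.** Given a scale, let \(v_j\) be a primitive of \(\phi_j\) on \(I_j\) and \(\infty\) elsewhere. Then \(v\) is strictly convex and its gradient at \(x(b)\) is orthogonal to \(N(A)\). So \(x(b)\) uniquely solves (1).

Conversely, let \(v\) produce the rule, so that \(v_j\) is finite on \(I_j\). Fix \(s\in I_j\) and \(e\in E(A)\) with \(e_j=1\). Each \(v_i\) has countably many kinks, and for \(i\ne j\) the variable \(x_i\) is an open map on the slice \(x_j=s\). By Baire's theorem, this slice contains a point \(x\) at which every \(v_i\) with \(i\ne j\) is differentiable. Put \(p=-\sum_{i\ne j}e_iv'_i(x_i)\).

Approach \(x\) by points of \(S\) with \(j\)th coordinate above \(s\). Their optimality in the direction \(-e\) gives \(v'_{j+}(s)\le p\) in the limit. Approaching from below and using the direction \(e\) gives \(v'_{j-}(s)\ge p\). Hence \(\phi_j=v'_j\) exists and is continuous and nondecreasing. Optimality gives \(\phi(S)\subseteq L(A)\).

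Suppose \(\phi_j\) is constant near \(x_j\) for some \(x\in S\). The variables in \(\sigma(e)-j\) can be varied freely, and \(\sum_i e_i\phi_i(x_i)=0\) on \(S\). So each \(\phi_i\) with \(i\in\sigma(e)\) is constant near \(x_i\). Then \(v(x+\epsilon e)=v(x)\) for small \(\epsilon\), contradicting uniqueness. □

Both inductions below use the following consequence of known matroid theorems.

**Lemma 8.** *If \(A\) is 3-connected and not uniform, and \(m\ge4\), then for some \(k\) the simplification of \(A/k\) is 3-connected and not uniform.*

**Proof.** By a theorem of Walton (see Oxley 2011, §12.2), a 3-connected nonuniform matroid \(\mathcal M\) has a minor \(\mathcal N\) isomorphic to one of \(M(K_4)\), \(\mathcal W^3\), \(Q_6\), \(P_6\). These are 3-connected, nonuniform and of rank three. By Whittle (1999), if a 3-connected \(\mathcal M\) has a simple 3-connected minor \(\mathcal N\) of smaller rank, then for some \(k\) the simplification of \(\mathcal M/k\) is 3-connected and has an \(\mathcal N\)-minor. Minors of uniform matroids are uniform, so this \(k\) will do. □

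Once \(k\) is chosen, we write
\[
W=L(A/k)\subset W^+=L(A\backslash k).
\]
These subspaces of \(\mathbb R^{J-k}\) have dimensions \(m-1\) and \(m\).

**4.3. Unimodular systems.** Call \(c\in E(A/k)\) *balanced* if \(c\in N(A\backslash k)\). Its support \(C\) is then a circuit of \(A\), and \(C-j+k\) is independent for each \(j\in C\).

**Lemma 9.** *If \(A\) is sign-determined and \(A/k\) is connected, the balanced vectors span \(N(A\backslash k)\).*

**Proof.** After row operations,
\[
A=\begin{pmatrix}w&1\\ A/k&0\end{pmatrix}.
\]
Let \(w'\) be orthogonal to all balanced vectors, and form \(A_\epsilon\) by replacing \(w\) with \(w+\epsilon w'\). Maximal minors that use column \(k\) do not change. By expansion along the first row, any other maximal minor equals \((w+\epsilon w')\cdot c\), where \(c\) is zero or lies in \(E(A/k)\). If this minor vanishes at \(\epsilon=0\), then \(c\) is zero or balanced, so the minor vanishes for all \(\epsilon\).

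For small \(\epsilon>0\), all maximal minors therefore keep their signs. By Cramer's rule, so do the elementary vectors. Hence \(L(A_\epsilon)=DL(A)\) for a positive diagonal \(D\). Comparing the vectors that vanish at \(k\) gives \(D_{J-k}W=W\). Thus \(D_{J-k}\) is constant on each circuit of \(A/k\), and so is scalar. It follows that \(w'\in W^+=N(A\backslash k)^\perp\). □

**Proposition 10.** *If \(A\) is unimodular and 3-connected, and \(m\ge3\), then every \(A\)-surface \(S\) is flat.*

**Proof.** By Lemma 6 it suffices to find a scale near a given point \(x^0\in S\). We use induction on \(m\).

Let \(m=3\). The 3-connected binary matroids of rank three are \(M(K_4)\) and the Fano matroid, and the latter has no real representation. After scaling columns, \(L(A)\) therefore consists of the vectors \((p_j-p_i)_{1\le i<j\le4}\). Let \((x_{12},x_{23},x_{34})\) range over a small open box. The four triangles give continuous functions, strictly increasing in each argument, with
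\[
x_{13}=G_1(x_{12},x_{23}),\qquad x_{24}=G_2(x_{23},x_{34}),
\]
\[
x_{14}=F_1(G_1(x_{12},x_{23}),x_{34})=F_2(x_{12},G_2(x_{23},x_{34})). \tag{3}
\]
The theorem on generalized associativity (Maksa 2005) applies to any continuous solutions of (3) on a product of intervals that are strictly monotone in each argument. It provides continuous, strictly monotone functions \(\phi_{ij}\) such that the numbers \(y_{ij}=\phi_{ij}(x_{ij})\) satisfy
\[
y_{13}=y_{12}+y_{23},\qquad y_{24}=y_{23}+y_{34},\qquad y_{14}=y_{12}+y_{23}+y_{34}.
\]
As the \(F_i\) and \(G_i\) are increasing, the \(\phi_{ij}\) all have the same direction, and we may take them increasing. They form a scale.

Let \(m\ge4\). The matrix is not uniform, since a binary matroid has no \(U_{2,4}\)-minor. Choose \(k\) by Lemma 8. By induction, all \((A/k)\)-surfaces are flat. Let \(\phi\) be a scale for the slice through \(x^0\).

Let \(c\) be balanced, with support \(C\), and let \(j\in C\). Since \(C-j+k\) is independent, every \(x\in S\) near \(x^0\) agrees on \(C-j\) with a point of this slice. By (S1) it agrees on all of \(C\). Hence there is an open box \(Q\ni x^0\) such that
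\[
\sum_{j\ne k}c_j\phi_j(x_j)=0\quad\text{for all }x\in S\cap Q\text{ and all balanced }c. \tag{4}
\]
By Lemma 9, \(\phi(x)\in W^+\). So there is a unique continuous function \(y_k\) on \(S\cap Q\) with \((\phi(x),y_k(x))\in L(A)\).

We claim that \(y_k\) depends only on \(x_k\). Let \(\phi^t\) be a scale for the slice \((S\cap Q)_t\). By (4) and Lemma 5, the functions \(\phi_j\circ(\phi^t_j)^{-1}\) are affine, with a common slope on each balanced support. These supports cover \(J-k\) and link it together, because the balanced vectors span the null space of the connected matrix \(A\backslash k\). So all slopes agree. Thus \(\phi(x)-\phi(x')\in W\) for \(x,x'\) in the slice, which proves the claim.

Write \(y_k=\phi_k(x_k)\). Take a circuit \(\sigma(e)\) containing \(k\) and another variable \(j\), and vary \(x_k\) slightly while keeping the rest of the circuit, except \(x_j\), fixed. By (S1), \(e_k\Delta x_k\) and \(e_j\Delta x_j\) have opposite signs. Also \(e_k\Delta\phi_k=-e_j\Delta\phi_j\). So \(\phi_k\) is strictly increasing, and we have a scale on \(S\cap Q\). □

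With Lemmas 4 and 7, this proves that (b) implies (a) in Theorem 1.

**4.4. Real systems.** Fixing a variable need not preserve the property of being sign-determined. We therefore carry a first-order condition through the induction, and replace Lemma 9 by the following.

**Lemma 11.** *Let \(A\) and \(k\) be as in Lemma 8. Every diagonal matrix \(\Lambda\) with \(\Lambda W\subseteq W^+\) is scalar.*

**Proof.** The hypothesis is equivalent to \(\Lambda N(A\backslash k)\subseteq N(A/k)\), and is unaffected by adding a scalar matrix to \(\Lambda\). Suppose \(\Lambda\) is not scalar. Let \(X\) be the set on which its diagonal takes a given value, which we may assume is zero. Put \(Y=(J-k)\setminus X\ne\emptyset\).

The matrix \(\Lambda\) maps the projection of \(N(A\backslash k)\) on \(Y\) injectively into the space of vectors of \(N(A/k)\) supported in \(Y\). Comparing dimensions,
\[
|Y|-m+\operatorname{rk}X\le |Y|-\operatorname{rk}(Y+k)+1.
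\]
By 3-connectivity, \(|X|=1\). So the diagonal entries of \(\Lambda\) are distinct.

There is then no balanced vector \(c\), since \(\Lambda c\in N(A/k)\) would be supported in \(\sigma(c)\) without being a multiple of \(c\). Hence every circuit of \(A/k\) spans the column \(A_k\).

Let \(H\) be a maximal nonspanning set of columns of \(A/k\). The vectors of \(W\) that vanish on \(H\) are the multiples of one vector \(w\). It has at least two nonzero entries, as \(A/k\) is connected. So \(\Lambda w\) vanishes on \(H\) and lies in \(W^+\setminus W\). This means that \(H\) does not span \(A_k\), and thus \(H\) contains no circuit of \(A/k\). As this holds for all \(H\), the matrix \(A/k\) is uniform, a contradiction. □

Let \(S\) be a regular surface. Its changes of chart are locally bi-Lipschitz, so null sets do not depend on the chart. Locally Lipschitz functions on \(S\) are differentiable almost everywhere (a.e.), and the differentials \(dx_j\) of any basis are independent a.e. The hypothesis of Theorem 3 says that at almost every point there are numbers \(\mu_j>0\) with
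\[
\sum_j e_j\mu_j\,dx_j=0\quad\text{for all }e\in N(A). \tag{5}
\]
If \(e\) is elementary and \(j,l\in\sigma(e)\) are distinct, then in a chart containing \(\sigma(e)-l\),
\[
\frac{\partial x_l}{\partial x_j}=-\frac{e_j\mu_j}{e_l\mu_l}. \tag{6}
\]
For connected \(A\), the ratios \(\mu_j/\mu_l\) are thus uniquely determined, measurable and locally bounded.

**Proposition 12.** *If \(A\) is 3-connected and not uniform, every regular \(A\)-surface satisfying (5) has a scale whose functions are locally bi-Lipschitz.*

**Proof.** By Lemma 6 we may work near one point, which we take to be the origin. We use induction on \(m\ge3\).

*Step 1: a sufficient condition.* Suppose that for some basis \(B\) we can normalize \(\mu\) so that \(\mu_i=g_i(x_i)\) a.e. for \(i\in B\), where each \(g_i\) lies between positive constants. Let \(y(x)\in L(A)\) be the vector with \(y_i=\int_0^{x_i}g_i\) for \(i\in B\). Both \((dy_j)\) and \((\mu_jdx_j)\) take values in \(L(A)\), and they agree on \(B\). So \(dy_j=\mu_jdx_j\) for every \(j\).

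In a chart containing \(j\), the Lipschitz function \(y_j\) therefore depends only on \(x_j\), and its derivative lies between positive constants. This is the required scale. It remains to find such a normalization.

*Step 2: rank three.* Since \(A\) is not uniform, a two-dimensional subspace \(F\) contains three columns. By 3-connectivity, the columns outside \(F\) include a basis \(\{4,5,6\}\). We show that \(\mu_4/\mu_5\) is a function of \((x_4,x_5)\).

The span of \(A_4,A_5\) meets \(F\) in a line. Label three columns in \(F\) as \(1,2,3\) so that neither \(A_1\) nor \(A_2\) lies on that line. Then \(\{1,2,4,5\}\) is the support of an elementary vector \(e\). As \(x_3\) is a function of \((x_1,x_2)\), so is \(\mu_1/\mu_2\), by (6). Write \(x_5=g(x_1,x_2,x_4)\). Again by (6), the first two partial derivatives of \(g\) are a.e. nonzero, with ratio \(e_1\mu_1/(e_2\mu_2)\).

By Fubini's theorem there is a value \(s_0\) of \(x_4\) at which this holds for almost all \((x_1,x_2)\). Regard \(z=g(x_1,x_2,s_0)\) as a Lipschitz function on \(S\). Its differential is a.e. a nonzero multiple of
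\[
e_1\mu_1dx_1+e_2\mu_2dx_2=-e_4\mu_4dx_4-e_5\mu_5dx_5.
\]
In the chart \((x_4,x_5,x_6)\), the function \(z\) is thus independent of \(x_6\), and the ratio of its other two partial derivatives is \(e_4\mu_4/(e_5\mu_5)\). This proves the claim.

The same argument applies to the other pairs in \(\{4,5,6\}\). The bounded functions \(u_{ij}=\log(\mu_i/\mu_j)\) therefore satisfy
\[
u_{45}(x_4,x_5)+u_{56}(x_5,x_6)+u_{64}(x_6,x_4)=0\quad\text{a.e.}
\]
Averaging over \(x_6\) gives \(u_{45}=a_4(x_4)-a_5(x_5)\). Then \(u_{64}+a_4=a_5-u_{56}\) depends on neither \(x_4\) nor \(x_5\); call it \(a_6(x_6)\). Step 1 applies with \(g_i=\exp a_i\).

*Step 3: scales on the slices.* Let \(m\ge4\). Choose \(k\) by Lemma 8, and a basis \(B\ni k\). Restrict \(S\) to a small box \(|x_i|<\delta\) \((i\in B)\), on which the inverse chart \(x(u,t)\) is Lipschitz and the ratios \(\mu_i/\mu_j\) are bounded. Here \(u=x_{B-k}\) and \(t=x_k\).

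For \(t\) in a set \(\Gamma\) of full measure, the slice \(S_t\) satisfies (5) for \(A/k\). By induction it has a locally bi-Lipschitz scale \(\phi^t\). Uniqueness of the ratios in (6) gives
\[
\frac{(\phi^t_j)'(x_j)}{(\phi^t_i)'(x_i)}=\frac{\mu_j}{\mu_i}\quad\text{a.e. on }S_t. \tag{7}
\]
Fix an index \(1\in B-k\) and a number \(\delta_1\in(0,\delta)\), to be specified below. Normalize \(\phi^t\) so that it vanishes at the point \(u=0\) and \(\phi_1^t(\delta_1)=\delta_1\).

The coordinates of \(u\) vary independently. So (7) bounds the essential supremum of each \((\phi^t_i)'\), \(i\in B-k\), by a constant times the essential infimum of any other. The derivative of \(\phi_1^t\) has mean one on \([0,\delta_1]\). It follows, first for \(j\in B-k\) and then by (7) for all \(j\ne k\), that \((\phi_j^t)'\) lies between positive constants independent of \(t\) and \(\delta_1\).

*Step 4: Lipschitz dependence on \(t\).* We use a local form of the stability theorem of Hyers (1941). Suppose \(f\) is continuous on \([-\rho,\rho]\), \(f(0)=0\), and \(|f(s)+f(s')-f(s+s')|\le\epsilon\) whenever all terms are defined. Then \(f\) is within \(4\epsilon\) of a linear function.

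To see this, subtract a linear function so that \(f(\rho)=0\), and let \(M=\max_{[0,\rho]}|f|\). Doubling gives \(|f|\le(M+\epsilon)/2\) on \([0,\rho/2]\). Comparing \(s\) with \(\rho-s\) gives \(|f|\le(M+3\epsilon)/2\) on \([\rho/2,\rho]\). Hence \(M\le3\epsilon\). Comparing \(s\) with \(-s\) completes the bound.

Now let \(t,t'\in\Gamma\) and \(\epsilon=|t-t'|\). Put \(\Psi_i=\phi_i^{t'}\circ(\phi_i^t)^{-1}\) for \(i\in B-k\). These functions vanish at zero and are defined on a fixed interval around it. On \(W\), each coordinate is a linear form \(y_j=\sum_{i\in B-k}\alpha_{ji}y_i\).

If \(x_j(u,t)=x_j(u',t)\), then \(x_j(u,t')-x_j(u',t')=O(\epsilon)\). So two small vectors with the same value of \(\sum_i\alpha_{ji}y_i\) have values of \(\sum_i\alpha_{ji}\Psi_i(y_i)\) that differ by \(O(\epsilon)\). For distinct \(i,l\) with \(\alpha_{ji}\alpha_{jl}\ne0\), put \(f_i(s)=\alpha_{ji}\Psi_i(s/\alpha_{ji})\), and define \(f_l\) likewise. Then
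\[
f_i(s)+f_l(s')-f_i(s+s')=O(\epsilon).
\]
Setting \(s=0\) gives \(f_l=f_i+O(\epsilon)\). By stability, both functions are within \(O(\epsilon)\) of one linear function.

Since \(A/k\) is connected, such pairs \(i,l\) link all of \(B-k\). Hence \(\Psi_i(s)=as+O(\epsilon)\) for \(|s|\le\rho\), with \(a\) independent of \(i\). The number \(\rho>0\) and the implied constants do not depend on \(t,t'\) or \(\delta_1\). Fix \(\delta_1\le\rho\). Then \(\Psi_1(\delta_1)=\delta_1\) gives \(a=1+O(\epsilon)\). Consequently \(\phi_i^{t'}(s)-\phi_i^t(s)=O(|t-t'|)\) for small \(s\).

A vector of \(W\) is a linear function of its coordinates in \(B-k\). The scales \(\phi^t\) therefore extend to one Lipschitz map \(y\) from a neighborhood of the origin in \(S\) into \(W\). By continuity, in a chart containing \(j\) and \(k\), its \(j\)th coordinate has the form \(y_j=\phi_j(x_j,x_k)\) with \(\phi_j\) Lipschitz.

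*Step 5: removing the dependence on \(t\).* By (7), we can normalize \(\mu\) so that
\[
dy_j=\mu_jdx_j+\psi_jdx_k\qquad(j\ne k),
\]
where \(\psi_j=\partial\phi_j/\partial t\) is a bounded measurable function of \((x_j,t)\). The left side takes values in \(W\), and \((\mu_jdx_j)_{j\ne k}\) takes values in \(W^+\). Thus \(\psi\in W^+\) a.e.

For almost every small \(t\), regard \(\psi_j\) as a function of \(y_j\). Then \((\psi_j(y_j))_j\in W^+\) for almost all \(y\) in a fixed ball of \(W\). Convolve with a smooth kernel of small support on \(W\). On a slightly smaller ball this gives smooth functions \(\tilde\psi_j(y_j)\) with the same property. Differentiating along \(W\) yields
\[
\operatorname{diag}(\tilde\psi'_j(y_j))\,W\subseteq W^+.
\]
By Lemma 11, all the numbers \(\tilde\psi'_j(y_j)\) are equal. Since two of the \(y_j\) vary independently, their common value is constant. Letting the kernel shrink, we obtain
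\[
\frac{\partial\phi_j}{\partial t}(s,t)=a(t)\phi_j(s,t)+\beta_j(t)\quad\text{a.e. near }(0,0).
\]
The coefficients are bounded and measurable, as one sees by averaging over two separated intervals of \(s\).

For almost all \(s,s'\), the difference \(\phi_j(s,t)-\phi_j(s',t)\) now solves a homogeneous linear differential equation in \(t\). Hence, by continuity, for all small \(s,s',t\),
\[
\phi_j(s,t)-\phi_j(s',t)=h(t)\,[\phi_j(s,0)-\phi_j(s',0)],\qquad h(t)=\exp\int_0^t a.
\]
So \(\mu_j/h(x_k)\) is a function of \(x_j\) alone for every \(j\ne k\), and it lies between positive constants. As \(J-k\) contains a basis, Step 1 applies. □

Theorem 3 follows from Proposition 12 and Lemmas 4 and 7.

**4.5. Completion of the proofs of Theorems 1 and 2.** A uniform matrix with \(2\le m\le n-2\) is not sign-determined. Indeed, all row spaces near \(L(A)\) give the same sign patterns. They form a manifold of dimension \(m(n-m)\), which exceeds the dimension \(n-1\) available to column scalings.

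Assume (b) of Theorem 2. Then \(n\ge m+2\) by 3-connectivity, so \(A\) is not uniform. Let \(S\) be the range of a regular rule with the Ripple Property. At almost every point, write its tangent space as \(L(A')\). By regularity, every basis of \(A\) is a basis of \(A'\).

Let \(e\in E(A)\). Differentiating the monotone relation that (S1) imposes on \(\sigma(e)\) gives a nonzero \(e'\in N(A')\) supported in \(\sigma(e)\), with \(e_je'_j\ge0\) for all \(j\). Proper subsets of \(\sigma(e)\) are independent in \(A'\), so \(\sigma(e')=\sigma(e)\). Thus \(A\) and \(A'\) have the same circuits, with the same signs. Since \(A\) is sign-determined, (5) holds, and Theorem 3 gives (a).

For the reverse implications, Lemmas 4 and 7 show that it suffices to find a closed regular surface that is not flat whenever (b) fails.

*Example 1: a single circuit.* Let \(n=m+1\ge3\), and scale the columns so that \(L(A)=\{y:\sum_jy_j=0\}\). Let \(\eta\ne0\) be smooth and compactly supported, with all partial derivatives at most \(1/2\) in absolute value. The equation
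\[
x_1+\dots+x_n=\eta(x_1,\dots,x_{n-1})
\]
defines a closed regular surface. Every value of every variable is taken at a point near which this surface coincides with \(L(A)\). By Lemma 5, any scale would be affine. Then \(\eta\) would be affine, which is impossible.

*Example 2: \(A\) is not sign-determined.* Choose \(A'\) with the same sign patterns such that \(L(A')\) is not a positive scaling of \(L(A)\). Then \(L(A')\) is a closed regular \(A\)-surface. By Lemma 5, any scale would be affine. Its slopes would scale \(L(A')\) onto \(L(A)\), a contradiction.

*Example 3: \(A\) is not 3-connected.* There is a partition \((X,Y)\) with \(|X|,|Y|\ge2\) whose two column spans meet in a line \(\mathbb Rd\). Put \(h(s)=2s+\sin s\) and
\[
S=\{(pA_X,\ p'A_Y):p,p'\in\mathbb R^m,\ p'\cdot d=h(p\cdot d)\}.
\]
This is a closed \(m\)-dimensional manifold. The difference of any two of its points lies in \(L(A)\) after its \(Y\)-part is divided by a suitable number in \([1,3]\). So \(S\) is a regular surface.

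The matrices \([A_X\ d]\) and \([A_Y\ d]\) are connected, being the parts of a 2-sum decomposition of \(A\). Each has a column not proportional to \(d\), and hence a circuit of size at least three through \(d\). Joining these circuits gives \(e\in E(A)\) with \(A_Xe_X=d\) and with at least two support elements on each side. On \(S\) we have \(\sum_Xe_jx_j=s\) and \(-\sum_Ye_jx_j=h(s)\), where \(s=p\cdot d\).

A scale would give \(\sum_Xe_j\phi_j(x_j)=-\sum_Ye_j\phi_j(x_j)\). For fixed \(s\), the vectors \(x_X\) and \(x_Y\) vary independently, so both sides depend only on \(s\). By Lemma 5, the left side is a nonconstant affine function of \(s\) and the right side is an affine function of \(h(s)\). This is impossible.

If \(m=2\), then \(A\) is uniform. Example 1 applies when \(n=3\), and Example 2 when \(n\ge4\). The three examples thus cover every failure of (b) in both theorems. □

We do not know whether "regular" can be replaced by "nondegenerate" in Theorem 2.

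**5. Applications.** We first return to optimal selections, and then treat two classes of constraints.

**5.1. Tie-breaking.** The optimal set of a monotropic problem with lower semicontinuous costs has the form \(P(b,Q)=\{x\in Q:Ax=b\}\), where \(Q\) is a product of closed intervals (Gautier, Granot, and Zheng 1998, Lemma 6). A *tie-breaking rule* picks a point \(R(b,Q)\) from each nonempty \(P(b,Q)\). It thus gives an optimal selection in every such problem with matrix \(A\). Consider the following conditions.

(T1) If \(R(b,Q)\in Q'\subseteq Q\), then \(R(b,Q')=R(b,Q)\).

(T2) If \(Q\) fixes the variables outside a set \(C\), then \(R_C(b,Q)\) depends only on \(Q_C\) and the residual right-hand side \(b-A_{J\setminus C}x_{J\setminus C}\).

(T3) For \(d\ne0\), the vector \((R(b+d,Q)-R(b,Q),\,1)\), when defined, is a conformal sum of elementary vectors of \([A\ \ {-d}]\) whose supports contain the last variable.

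(T4) \(R(b,Q)\) is continuous in the finite endpoints of \(Q\).

(T5) For every basis \(B\), the map \(b\mapsto R_B(b,\mathbb R^n)\) is a bijection onto \(\mathbb R^B\).

The first two conditions express consistency. The third is the conclusion of the Ripple Theorem in its usual form, and the fourth is a weak form of smoothing. The fifth requires nondegenerate and unrestricted responses.

**Theorem 13 (Well-Behaved Tie-Breaking Is Minimal).** *Let \(A\) be 3-connected with \(m\ge3\), and let \(R\) satisfy (T1)–(T5). Suppose either that \(A\) is unimodular, or that \(A\) is sign-determined and \(R(\cdot,\mathbb R^n)\) is regular. Then there is a separable, strictly convex, differentiable and coercive \(v:\mathbb R^n\to\mathbb R\) such that \(R(b,Q)\) minimizes \(v\) on every nonempty \(P(b,Q)\).*

**Proof.** Put \(x(b)=R(b,\mathbb R^n)\), with range \(S\). Given \(e\in E(A)\) with support \(C\) and a point \(\xi\), let \(Q^\xi\) leave the variables in \(C\) free and fix the others as in \(\xi\). Then \(P(A\xi,Q^\xi)\) is the line \(\xi+\mathbb Re\). By (T1) and (T2),
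\[
R(A\xi,Q^\xi)=\xi\quad\text{whenever }\xi\text{ agrees on }C\text{ with a point of }S. \tag{8}
\]

Suppose \(e\) conforms to \(x(b')-x(b)\). Let \(z\) agree with this difference on \(C\) and vanish elsewhere. Put \(\xi=x(b)\) and \(d=Az\). By (8), both \(\xi\) and \(\xi+z\) are selected from the box \(Q^\xi\), so \(d\ne0\).

Consider a term \((g,\theta)\) in the decomposition of \((z,1)\) given by (T3). The vector \(g/\theta\) lies on the line \(z+\mathbb Re\). Its entries have the weak signs of \(e\), and one of its entries in \(C\) vanishes because the term is elementary. Only one point of the line has these properties. So all the vectors \(g/\theta\) coincide, and they equal \(z\). But \(z\) has no zero entry in \(C\), a contradiction.

Thus \(x\) has the Ripple Property. By Theorem 1 or 2, \(S\) has a scale \(\phi\), and \(I_j=\mathbb R\) by (T5). For a circuit \(C=\sigma(e)\), condition (T5) shows that the open intervals \(U_j=e_j\phi_j(\mathbb R)\) satisfy \(-U_l=\sum_{j\in C-l}U_j\) for every \(l\in C\). Combining the equations for \(i\) and \(l\) gives \(U_i=U_i+V-V\), where \(V=\sum_{j\in C\setminus\{i,l\}}U_j\). Hence \(U_i=\mathbb R\).

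It follows that \(\phi(S)=L(A)\), and that \(v(x)=\sum_j\int_0^{x_j}\phi_j\) has the stated properties. The minimizer of \(v\) on a line \(\xi+\mathbb Re\) satisfies \(\sum_je_j\phi_j=0\), so it agrees on \(C\) with a point of \(S\). By (8), \(R\) selects it from \(Q^\xi\).

Finally, suppose \(\xi=R(b,Q)\) does not minimize \(v\) on \(P(b,Q)\). Decomposing a feasible descent direction conformally gives \(e\in E(A)\) and \(\epsilon>0\) with \(\xi+\epsilon e\in Q\) and \(e\cdot\phi(\xi)<0\). The minimizer on the line is \(\xi+\theta^*e\) with \(\theta^*>0\), and we may take \(\epsilon<\theta^*\).

Let \(Q_\theta\) be the smallest box containing \(\xi\) and \(\xi+\theta e\), and write \(R(b,Q_\theta)=\xi+\tau(\theta)e\). By (T1), \(\tau(\epsilon)=0\) and \(\tau(\theta^*)=\theta^*\). By (T4), \(\tau(\theta)=\epsilon/2\) for some \(\theta\in(\epsilon,\theta^*)\). Then (T1) gives \(\tau(\epsilon)=\epsilon/2\), a contradiction. □

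**5.2. Multicommodity transportation.** Consider \(q\) sources, \(r\) sinks and \(K\) commodities, with arc slacks treated as one more commodity. The null space consists of the \(q\times r\times(K+1)\) arrays whose sums along all lines parallel to an axis vanish. For \(q,r\ge3\) and \(K\ge2\), the constraints are not unimodular (see Gautier, Granot, and Zheng 1998, §5.3).

**Theorem 14.** *For \(q,r\ge3\) and \(K\ge2\), the constraint matrix, with redundant rows removed, is 3-connected and sign-determined. Hence every regular rule with the Ripple Property is minimal.*

**Proof.** The alternating \(\pm1\) vectors on \(2\times2\times2\) subarrays, which we call cubes, are elementary and span \(N(A)\). Let \(A'\) have the same sign patterns, so that each cube supports an elementary vector \(e'\) of \(A'\). Two cubes sharing a face lie in a subarray of twelve cells whose null space has dimension two. The vector of the third cube in that subarray is a combination of their vectors and vanishes on the shared face. So their vectors are proportional on that face.

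For two cells \(u,w\) on a line, the ratio \(\rho(u,w)=|e'_u/e'_w|\) is therefore the same for all cubes containing them. Its product around a rectangle is one, since the rectangle lies in a cube. Its product around three cells of a line is one, by the relation among the three cubes above. Rectangles and such triangles generate all cycles of a Cartesian product of complete graphs. Hence \(\rho(u,w)=d_u/d_w\) for positive numbers \(d_u\), and \(N(A')=\operatorname{diag}(d)N(A)\). So \(A\) is sign-determined.

Three-connectivity is invariant under duality. The dual matroid is represented by the vectors \(\alpha_i\otimes\beta_j\otimes\gamma_l\), where the only linear relation in each of the three families is that its sum is zero. Suppose the spans of the two sides of a partition meet in dimension at most one. For each line of cells that is split by the partition, the sum of its vectors on one side is a nonzero vector of this intersection.

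The spans of two different lines meet nontrivially only if the lines share a cell, and then they meet in the multiples of that cell's vector. Different cells have nonproportional vectors. So all split lines pass through one cell \(u\). The remaining cells are linked to one another by lines that avoid \(u\), and hence lie on one side. The other side has at most one element, which proves 3-connectivity. Theorem 2 now applies. □

**5.3. Nonlinear constraints.** One might hope to extend the theory to nonlinear feasible sets whose feasible changes have the sign patterns of a linear system. For 3-connected unimodular systems, such sets of full dimension are linear in other units.

**Corollary 15.** *Let \(A\) be unimodular and 3-connected, with \(n-m\ge3\). Let \(X\) be a nonempty closed subset of \(\mathbb R^n\) that is a topological manifold of dimension \(n-m\) without boundary. Suppose the difference of any two points of \(X\) has the sign pattern of a vector in \(N(A)\). Then there are continuous, strictly increasing functions \(\phi_j\), defined on the coordinate ranges of \(X\), such that \(A\phi(x)=0\) on \(X\).*

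**Proof.** Take a unimodular matrix \(A^*\) with \(L(A^*)=N(A)\). It is 3-connected and has rank \(n-m\). Orthogonality gives (S1) for \(X\) and \(A^*\). A vector of \(L(A^*)\) that vanishes on a basis is zero, so each chart is one-to-one on \(X\). Invariance of domain gives (S2), and Proposition 10 applies. □
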